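\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Question}{Question}[section]
\newcommand{\x}{{\bf x}}\newcommand{\y}{{\bf y}}\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}\newcommand{\e}{{\bf e}}\newcommand{\0}{{\bf 0}}
\newcommand{\uu}{{\bf u}}\newcommand{\vv}{{\bf v}}\newcommand{\w}{{\bf w}}
\newcommand{\av}{{\bf a}}\newcommand{\bv}{{\bf b}}
\newcommand{\A}{\mathcal{A}}\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Random Symmetric Tensors of Order at Least Six:\\ Exponentially Many Positive Solutions of the Complementarity Problem for Every Nonzero Right-Hand Side}
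\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $\A$ be drawn uniformly from the unit sphere of real symmetric tensors of fixed order $m$ and dimension $n$. For $m\ge6$ we prove that, with probability tending to one as $n\to\infty$, the tensor complementarity problem $(\q,\A)$ has at least $\beta_m^n$ strictly positive solutions simultaneously for all $\q\ne\0$, where
$$\beta_m=\frac{\sqrt{m-1}}2\Big(1-\frac23\Big(\frac2\pi\Big)^{m-1}\Big)>1.04 .$$
The base $\beta_m$ cannot be raised above $\sqrt{m-1}/2$. Order six is the exact threshold for strictly positive solutions: if $m\le5$, then with probability tending to one they exist only for an exponentially small fraction of the directions $\q$. In particular, for $m\ge6$ the proportion of Q-tensors among symmetric tensors tends to one, while R-tensors and semi-positive tensors together make up a proportion of at most $2^{-n}$.

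\medskip\noindent{\bf Key words:} Q-tensor, symmetric tensor, tensor complementarity problem, random tensor, second moment method.

\medskip\noindent{\bf AMS subject classifications (2020):} 90C33, 15A69, 60G15, 60D05.
\end{abstract}

\section{Introduction}

Vectors are written in bold and tensors in calligraphic type. Inequalities between vectors are componentwise, $|\x|$ is the Euclidean norm, and $\e=(1,\dots,1)^\top$. The space $S_{m,n}$ of real symmetric tensors of order $m$ and dimension $n$ carries the Frobenius inner product. For $\A\in S_{m,n}$ we put $\A\x^m=\langle\A,\x^{\otimes m}\rangle$ and $\A\x^{m-1}=\frac1m\nabla(\A\x^m)$.

A square matrix is a Q-matrix when its linear complementarity problem is solvable for every right-hand side \cite{CPS}. Karamardian's regular matrices \cite{K72} and Pang's semi-monotone R$_0$-matrices \cite{P79} have this property. Murty \cite{M72} determined the nonnegative Q-matrices, and Gowda \cite{G90} the symmetric semi-monotone ones.

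Song and Qi \cite{SQ} began the corresponding theory for the tensor complementarity problem
$$\x\ge\0,\qquad \q+\A\x^{m-1}\ge\0,\qquad \x^\top(\q+\A\x^{m-1})=0.\leqno{{\rm TCP}(\q,\A)}$$
They introduced Q-tensors and proved that R-tensors, among them the strictly semi-positive tensors and the semi-positive R$_0$-tensors, belong to this class. They closed by asking how the eigenvalues of a symmetric Q-tensor are related to the solutions of TCP$(\q,\A)$. Huang, Suo and Wang \cite{HSW} showed that several theorems on Q-matrices fail for tensors. Gowda, Luo, Qi and Xiu \cite{GLQX} gave a criterion based on topological degree, and Sharma and Palpandi \cite{SP} studied symmetric Q-tensors of low rank. These results do not say how common symmetric Q-tensors are.

For random polynomial equations, Shub and Smale \cite{SS} computed the expected number of real zeros, and Subag \cite{S23} proved that this number concentrates in high dimension. There the equations are independent, the right-hand side is fixed, and the unknowns have no sign constraints. For random symmetric tensors, the eigenvectors on the whole sphere were counted by Auffinger, Ben Arous and \v Cern\'y \cite{ABC}, Subag \cite{S17} and Breiding \cite{B19}.

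This leaves two basic questions. Is a typical symmetric tensor a Q-tensor? If it is, how many solutions remain when $\q$ is chosen in the worst way after $\A$ is known?

We answer the first question, and give nearly matching exponential bounds for the second, for each fixed $m\ge6$ as $n\to\infty$. For all but a vanishing proportion of $\A\in S_{m,n}$, the map $\x\mapsto\A\x^{m-1}$ on the open positive orthant takes every nonzero value at least $\beta_m^n$ times. For $m\le5$ it misses nearly all directions. This threshold concerns strictly positive solutions; we do not decide the Q-property for $m=3,4,5$.

The mechanism is a relation of the kind that Song and Qi asked about. A positive, well conditioned, approximate eigenvector $\x$ with a very small eigenvalue $\lambda\ne0$ yields a solution for nearly every $\q$ in the half-space $\lambda\,\q^\top\x<0$. We show that such half-spaces cover every direction exponentially many times. The count uses a weighted and conditioned second moment, following ideas of Achlioptas and Peres \cite{AP} and of Ding and Sun \cite{DS}. The lower tail estimate adapts an argument of Talagrand \cite[Section 2.2]{T03}.

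Section 2 contains the definitions, the standard tools, and two lemmas on the geometry of the orthant. In Section 3 we state and prove the main theorem, deduce its consequence for Q-tensors, and list the remaining questions.

\section{Preliminaries}

\begin{Definition}[\cite{SQ}]
A tensor $\A$ is
\begin{itemize}
\item[(i)] a {\bf Q-tensor} if TCP$(\q,\A)$ is solvable for all $\q\in\R^n$;
\item[(ii)] an {\bf R-tensor} if $\0$ is the only solution of TCP$(t\e,\A)$ for each $t\ge0$, and an {\bf R$_0$-tensor} if this holds for $t=0$;
\item[(iii)] {\bf semi-positive} if each nonzero $\x\ge\0$ has an index $k$ with $x_k>0$ and $(\A\x^{m-1})_k\ge0$.
\end{itemize}
\end{Definition}

\begin{Definition}
A {\bf random symmetric tensor} is a standard Gaussian vector $\A$ in $S_{m,n}$. Equivalently, $f(\x)=\A\x^m$ is a centered Gaussian form with $\E f(\x)f(\x')=(\x^\top\x')^m$. We write $N_+(\q,\A)$ for the number of solutions $\x>\0$ of TCP$(\q,\A)$, that is, of $\A\x^{m-1}=-\q$.
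\end{Definition}

All these notions are invariant under positive scaling of $\A$, so the Gaussian law may be replaced by the uniform law on the unit sphere of $S_{m,n}$.

The order $m$ is fixed, $d=m-1$, and $n$ is large. Positive constants $c,C$ depend only on $m$ and may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one.

\begin{Lemma}\label{le:tools}
\begin{itemize}
\item[(i)] {\rm\cite{L01}} A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\lambda$ with probability at most $2e^{-\lambda^2/2}$. Hence, if a set has probability at least $n^{-C}$, the vector is w.h.p.\ within distance $O(\sqrt{\log n})$ of it.
\item[(ii)] {\rm\cite{St65}} Let $S_n$ be a sum of $n$ i.i.d.\ vectors in $\R^2$ with finite second moments, whose characteristic function has modulus less than one away from the origin. For each fixed rectangle $K$ of positive area, $\PP(S_n-\E S_n\in K)$ is of order $1/n$.
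\item[(iii)] {\rm\cite{BG}} If $Q$ is a polynomial of degree at most two, $K\subset\R^N$ is a convex body and $E\subset K$ is measurable, then $\sup_K|Q|\le(4N\operatorname{vol}K/\operatorname{vol}E)^2\sup_E|Q|$.
\end{itemize}
\end{Lemma}

We also use two elementary Gaussian facts. By a net argument, a Gaussian form with covariance $(\x^\top\x')^k$, $k\le m$, and all its derivatives have norm at most $C\sqrt n$ on the ball of radius two, with probability at least $1-e^{-n}$. Secondly, let $X$ be a linear functional of a centered Gaussian field $h$. Weighting by $\exp(X-\frac12\operatorname{Var}X)$ gives $h$ the mean $\z\mapsto\E[h(\z)X]$ and preserves its covariance.

Put $r=2/\pi$, $R(t)=r+(1-r)t$, and expand $R(t)^d=\sum_jp_jt^j$. Let $P_1=\sum_{j\ge1}p_j$, $P_2=\sum_{j\ge2}p_j$, and
\begin{gather*}
\rho(t)=\frac1{P_1}\sum_{j\ge1}p_jt^j,\qquad \sigma(t)=\frac1{P_2}\sum_{j\ge2}p_jt^j,\qquad G=1.001\,\frac{p_0}{P_2}\Big(\sigma-\frac{\sigma^2}3\Big),\\
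\Gamma=\frac{e^{G}}{\sqrt{1-\rho^2}},\qquad B_\omega(t)=\frac{(1-\omega R(t))(1+r\arcsin\omega)}{\sqrt{1-\omega^2}},\qquad B=\inf_{0\le\omega<1}B_\omega .
\end{gather*}
The function $B$ will measure how rare pairs of points with overlap $t$ are, and $\Gamma$ how strongly such points are correlated.

\begin{Lemma}\label{le:num}
Let $m\ge6$. Then $P_2\ge\frac23P_1$, and
\begin{itemize}
\item[(i)] $B(t)^2\le(1-t^2)(1+t^2/2)$ for $0\le t<1$;
\item[(ii)] $B(t)\Gamma(t)\le e^{-ct^2}$ for $0\le t<1$, and $\limsup_{t\uparrow1}B(t)\Gamma(t)<1/\beta_m$;
\item[(iii)] $\sigma(t)\ge0$ and $\Gamma(t)\le e^{t^2/6}$ for $-1\le t\le0$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $d=5$ we have $p_0=0.104568\ldots$, $p_1=0.298436\ldots$ and $p_2=0.34069\ldots$\,. The ratios $p_j/p_{j-1}$ increase with $d$, so $d=5$ is the worst case of each of the inequalities
\begin{equation}\label{eq:ratios}
P_2>0.596,\quad \frac{p_0}{P_2}<0.1752,\quad\frac{p_1}{P_1}<\frac13,\quad\frac{p_1+p_2}{P_1}<\frac57,\quad\frac{p_2}{P_2}<\frac47 .
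\end{equation}
The third one gives $P_2\ge\frac23P_1$.

(i) Let $S(t)=(1-t^2/2-t^4/2)^{1/2}$. We must show $B\le S$.

For $t\le1/4$ take $\omega=3t/2\le3/8$. Then $\arcsin\omega\le\omega+0.18\omega^3$, so the numerator of $B_\omega$ is at most
$$(1-r\omega-0.242\omega^2)(1+r\omega+0.115\omega^3)\le1-0.647\omega^2 .$$
Thus $B^2\le(1-0.647\omega^2)^2/(1-\omega^2)\le1-0.27\omega^2\le S^2$.

On $[0.25,0.5]$ take $\omega=0.5$, and on $[0.5,0.8]$ take $\omega=0.8$. Since $B_\omega$ is affine and $S$ is concave, it suffices to check the endpoints:
$$\begin{array}{c|cccc}
(\omega,t)&(0.5,0.25)&(0.5,0.5)&(0.8,0.5)&(0.8,0.8)\\\hline
B_\omega(t)<&0.980&0.910&0.916&0.685\\
S(t)>&0.983&0.918&0.918&0.689
\end{array}$$

For $t\ge0.8$ take $\omega=R=R(t)$ and put $v=\sqrt{1-t}$. As $\arccos R\ge\sqrt{2(1-R)}$,
\begin{equation}\label{eq:Bone}
B^2\le4(1-R^2)\Big(1-\frac{\arccos R}\pi\Big)^2\le8(1-r)(1-t)(1-0.27v)^2 .
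\end{equation}
For $v^2\le0.2$ this gives $B^2/(1-t)\le2.91(1-v/2)\le3-3.5v^2\le S^2/(1-t)$.

(ii) By \eqref{eq:ratios}, $\rho\le\bar\rho:=(7t+8t^2+6t^3)/21$ and $\sigma\le(4t^2+3t^3)/7$. Also $2G\le0.351(\sigma-\sigma^2/3)$, which increases with $\sigma$. Substitution gives
$$2G+0.045t^4\le t^2(0.201+0.158t-0.078t^4)\le0.3t^2,$$
and so $e^{2G}\le1+0.3t^2$. Moreover,
$$1-\bar\rho^{\,2}-S^2(1+0.3t^2)=\frac{t^2(1-t)}{441}\,(39.2-72.8t+65.85t^2-30.15t^3).$$
The last factor is decreasing and equals $2.1$ at $t=1$. Hence $1-\rho^2\ge S^2e^{2G}(1+ct^2)$, and (i) gives the first claim.

Since $\rho'(1)=d(1-r)/P_1$, \eqref{eq:Bone} and \eqref{eq:ratios} give
$$\limsup_{t\uparrow1}B\Gamma\le2\sqrt{(1-p_0)/d}\;e^{1.12p_0}\le\frac2{\sqrt d}\,e^{0.62p_0}<\frac1{\beta_m}.$$

(iii) Here $0<R(t)\le r$. Taylor's formula for $R^d$ gives $-|t|/3\le\rho\le0$ and $0\le\sigma\le4t^2/7$. Therefore $\log\Gamma\le(0.059+0.101)t^2$.
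\end{proof}

Let $\uu=\e/\sqrt n$ and $V=\uu^\perp$. Let $\mu$ be the uniform probability measure on the unit sphere $\Sigma$ of $V$. For $\y\in V$ set
$$\x(\y)=\sqrt r\,\uu+\sqrt{1-r}\,\y,$$
and let $\Omega_+=\{\y\in\Sigma:\x(\y)\ge\0\}$ and $\Omega_0=\{\y\in\Sigma:\x(\y)\ge n^{-3/2}\e\}$. For a pair $\y,\y'\in\Sigma$, the letter $t$ always denotes the overlap $\y^\top\y'$.

\begin{Lemma}\label{le:orth}
Let $m\ge6$. We have $\mu(\Omega_+)\le n^C\mu(\Omega_0)$. If $\Omega\subset\Omega_0$, $\mu(\Omega)\ge\mu(\Omega_0)/2$, and $\y,\y'$ are independent and uniform on $\Omega$, then for $0\le\tau<1$,
$$\PP(t\ge\tau)\le n^C(1-\tau)^{-4}B(\tau)^n,\qquad\PP(t\le-\tau)\le n^Ce^{-n\tau^2/4}.$$
\end{Lemma}

\begin{proof}
Write a standard Gaussian vector of $\R^n$ as $\z=a\uu+b\y$, where $a\sim N(0,1)$, $b\sim\chi_{n-1}$ and $\y\sim\mu$ are independent. By Stirling's formula, the density of $(a,b)$ is $n^{O(1)}(1-r)^{n/2}$ within distance $O(n^{-1/2})$ of the point $(a_0,b_0)=(\sqrt{rn},\sqrt{(1-r)n})$.

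Given $\z\ge\0$, the $z_i$ are independent and half-normal, with mean $\sqrt r$. By Lemma \ref{le:tools}(ii), the event
$$\z\ge\0,\qquad 1\le n\sqrt r-\textstyle\sum_iz_i\le2,\qquad 0\le|\z|^2-n\le1$$
has probability at least $c2^{-n}/n$. On it, $(a,b)$ is within $O(n^{-1/2})$ of $(a_0,b_0)$, with $a\le a_0-n^{-1/2}$ and $b\ge b_0$. In particular $\y\in\Omega_0$. Hence
\begin{equation}\label{eq:vol}
\mu(\Omega_0)\ge n^{-C}2^{-n}(1-r)^{-n/2}.
\end{equation}

Let $\epsilon=(1-\tau)/n$, and let $\mathcal E$ be the event that $1\le a/a_0\le1+\epsilon$ and $1-\epsilon\le b/b_0\le1$. Then $\PP(\mathcal E)\ge n^{-C}(1-\tau)^2(1-r)^{n/2}$. On $\mathcal E$, the condition $\y\in\Omega_+$ implies $\z\ge\0$. Taking $\tau=0$ gives $\mu(\Omega_+)\PP(\mathcal E)\le2^{-n}$, which proves the first claim.

Take two independent copies $\z,\z'$. Let $0\le\omega<1$ and $\lambda=(1-\omega R(\tau))^{-1}$, so that $\lambda\le C/(1-\tau)$. If both copies satisfy $\mathcal E$ and $t\ge\tau$, then
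$$|\z|^2+|\z'|^2\ge\lambda\big(|\z|^2+|\z'|^2-2\omega\,\z^\top\z'\big)-C .$$
The Gaussian quadrant formula reads
$$\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty e^{-\lambda(z^2+z'^2-2\omega zz')/2}\,dz\,dz'=\frac{B_\omega(\tau)}4 .$$
It follows that $\PP(\mathcal E)^2\,\mu^{\otimes2}\{(\y,\y')\in\Omega_+^2:t\ge\tau\}\le C4^{-n}B_\omega(\tau)^n$. With \eqref{eq:vol}, this is the upper tail bound.

By Lemma \ref{le:num}(i), that bound is at most $n^Ce^{-n\tau^2/4}$. So $\E e^{\lambda nt}\le n^Ce^{n\lambda^2}$ for all $0\le\lambda\le1$. The moments $\E t^k=\|\E\y^{\otimes k}\|^2$ are nonnegative, whence $\E e^{-\lambda nt}\le\E e^{\lambda nt}$. Markov's inequality with $\lambda=\tau/2$ gives the lower tail bound.
\end{proof}

\section{Tensor Complementarity Problem and Random Symmetric Tensors}

\begin{Theorem}\label{th:main}
Let $m\ge2$ be fixed, let $\A\in S_{m,n}$ be a random symmetric tensor, and let $n\to\infty$. The following hold with high probability.
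\begin{itemize}
\item[(i)] If $m\ge6$, then $N_+(\q,\A)\ge\beta_m^n$ for all $\q\in\R^n\setminus\{\0\}$.
\item[(ii)] The average of $N_+(\q,\A)$ over unit vectors $\q$ is at most $n^C(\sqrt{m-1}/2)^n$.
\item[(iii)] If $m\le5$, this average is at most $e^{-cn}$.
\end{itemize}
\end{Theorem}

We prepare the proof of (i) by three propositions, in which $m\ge6$. Put
$$s=\exp(-n^{0.95}),\qquad\delta=s^{14},\qquad\eta=s^{15},\qquad\ell=\sqrt{\log n}.$$
On $V$ consider the polynomial $g(\y)=f(\x(\y))/\sqrt{m(1-r)}$. Its covariance is $R(\y^\top\y')^m/(m(1-r))$. So it splits into independent homogeneous parts,
$$g(\y)=g_0+\av^\top\y+h(\y),\qquad h=h_2+\dots+h_m,$$
where $\av\sim N(\0,p_0I_V)$ and $h_k$ has covariance $p_{k-1}(\y^\top\y')^k/k$. Gradients and Hessians of $g$ are taken in $V$. We write $J_\y g=(g(\y),\nabla g(\y))\in\R\times V$.

For $\theta=\pm\delta$, call $\y\in\Omega_0$ {\bf $\theta$-regular} if $|J_\y g-(\theta,\0)|\le n\eta$ and every eigenvalue of $\nabla^2g(\y)$ has modulus at least $s^3$. The corresponding points $\x(\y)$ are the approximate eigenvectors mentioned in the introduction.

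\begin{Proposition}\label{pr:det}
Suppose that the second and third derivatives of $g$ have norm at most $n$ on the ball of radius two. Let $\varepsilon=\pm1$, let $\y$ be $\varepsilon\delta$-regular, and let $\bv$ be a unit vector with $\varepsilon\,\bv^\top\x(\y)\ge s^3$. Then there is $\z\in V$ such that $|\z-\y|\le s^6$, $\x(\z)>\0$, and $\nabla f(\x(\z))$ is a positive multiple of $\bv$.
\end{Proposition}

\begin{proof}
Let $\bv_V$ be $\sqrt{1-r}$ times the projection of $\bv$ on $V$. The space $V$ and the vector $\x(\z)$ span $\R^n$. By Euler's identity it is therefore enough to find $\z$ and $\lambda>0$ with
$$\nabla g(\z)=\lambda\bv_V,\qquad mg(\z)=\lambda\,\bv^\top\x(\z).$$
For $0\le\lambda\le s^{10}$, the map $\z\mapsto\z-\nabla^2g(\y)^{-1}(\nabla g(\z)-\lambda\bv_V)$ is a $\frac12$-contraction of the ball $|\z-\y|\le s^6$ into itself. Its fixed point $\z_\lambda$ solves the first equation and is continuous in $\lambda$. It satisfies
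$$|\z_\lambda-\y|\le2s^{-3}(n\eta+\lambda),\qquad|g(\z_\lambda)-\varepsilon\delta|\le n\eta+Cns^{-6}(n\eta+\lambda)^2 .$$
So $\varepsilon\big(mg(\z_\lambda)-\lambda\bv^\top\x(\z_\lambda)\big)$ is positive at $\lambda=0$ and is at most $Cns^{14}-s^{13}/2<0$ at $\lambda=s^{10}$. It vanishes in between. Finally, $\x(\z_\lambda)>\0$ because $s^6<n^{-3/2}$.
\end{proof}

Let $\Omega=\{\y\in\Omega_0:|\av^\top\y|\le\ell\}$. With high probability,
\begin{equation}\label{eq:typ}
|g_0|\le\ell,\qquad|\av|^2\le1.001\,p_0n,\qquad\mu(\Omega)\ge\mu(\Omega_0)/2;
\end{equation}
the last bound follows from Fubini's theorem and Markov's inequality. Until part (i) of the theorem is proved, we condition on $(g_0,\av)$ satisfying \eqref{eq:typ}. All estimates are uniform in this choice.

Let $\nu$ be the uniform probability measure on $\Omega$, let $\varphi_\eta$ be the density of $N(\0,\eta^2I)$ on $\R\times V$, and let $\kappa=(2\pi P_1)^{n/2}$. For $|\theta|\le\delta$ and $\y\in\Sigma$ define
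$$X_\y=-\frac1{P_2}\sum_{k\ge3}\av^\top\nabla h_k(\y),\qquad W^\theta(\y)=\kappa\,e^{X_\y-\frac12\operatorname{Var}X_\y}\,\varphi_\eta\big(J_\y g-(\theta,\0)\big).$$
We study the random measures $Z^\theta(d\y)=W^\theta(\y)\,\nu(d\y)$. The exponential weight makes the parts of degree at least three cancel the linear term $\av$. This keeps the second moment exponent free of a term linear in $t$.

\begin{Proposition}\label{pr:mom}
Let $\theta,\theta'\in\{\pm\delta\}$.
\begin{itemize}
\item[(i)] $\E W^\theta\le C$ on $\Sigma$, and $\E W^\theta\ge n^{-C}$ on $\Omega$.
\item[(ii)] $\E\iint e^{cnt^2}dZ^\theta dZ^{\theta'}\le n^C$. There are constants $\tau_0<1$ and $\beta>\beta_m$ with $\E\iint_{t\ge\tau_0}dZ^\theta dZ^\theta\le\beta^{-n}$.
\item[(iii)] $\E\big|\int\x(\y)\,d(Z^\delta-Z^{-\delta})\big|^2\le n^C\delta$.
\item[(iv)] $\E Z^\theta\{\y:\y\text{ is not $\theta$-regular}\}\le n^Cs^3$.
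\end{itemize}
\end{Proposition}

\begin{proof}
A centered field $k$ with covariance $\xi(\y^\top\y')$ satisfies
\begin{equation}\label{eq:cov}
\E\,k(\y)\nabla k(\y')=\xi'(t)\y,\qquad\E\,\nabla k(\y)\nabla k(\y')^\top=\xi'(t)I+\xi''(t)\y'\y^\top .
\end{equation}
For $k=h_{m-1}+h_m$, the covariance of $J_\y k$ lies between $cI$ and $CI$. Indeed, the value and the radial derivative are linearly independent because two degrees occur. The covariance between $J_\y k$ and $J_{\y'}k$ has norm at most $C|t|^3$, since $m\ge6$. Hence there is $t_0>0$ such that $(J_\y h,J_{\y'}h)$ has covariance at least $cI$ when $|t|\le t_0$.

(i) The exponential weight gives $h$ the mean $T_\y(\z)=-\sigma(\y^\top\z)\,\av^\top\z$. The mean of $J_\y g$ then becomes $\big(g_0,-\sigma'(1)(\av^\top\y)\y\big)$, which is $O(\ell)$ on $\Omega$. The covariance of $J_\y g$ has the eigenvalue $P_1$ with multiplicity $n-2$, and two further fixed positive eigenvalues. Now $\E W^\theta(\y)/\kappa$ is the density at $(\theta,\0)$ of $J_\y g$ plus independent $N(\0,\eta^2I)$ noise, under the weighted law. Both bounds follow.

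(ii) Let $\y,\y'\in\Omega$. In the same way,
\begin{equation}\label{eq:pair0}
\E W^\theta(\y)W^{\theta'}(\y')=\kappa^2e^{\operatorname{Cov}(X_\y,X_{\y'})}\,\psi(\theta,\0,\theta',\0),
\end{equation}
where $\psi$ is the density of $(J_\y g,J_{\y'}g)$ plus $N(\0,\eta^2I)$ noise when $h$ has mean $T_\y+T_{\y'}$. By \eqref{eq:cov},
$$\operatorname{Cov}(X_\y,X_{\y'})=\sigma(t)|\av|^2/P_2+O(\ell^2).$$

The covariance matrix of $\psi$ has $n-3$ blocks of size two, one for each direction in $V$ orthogonal to $\y$ and $\y'$. Each has determinant at least $P_1^2(1-\rho(t)^2+\eta^2)$. The remaining block has size six. Its eigenvalues are at least $\eta^2$, and at least $c$ if $|t|\le t_0$. This bounds $\max\psi$.

Under $\psi$, the functional $\av^\top(\nabla g(\y)+\nabla g(\y'))$ has mean $-2\sigma(t)|\av|^2+O(\ell^2)$ and variance at most $4P_1|\av|^2+O(\ell^2)$. It vanishes at the point where $\psi$ is evaluated in \eqref{eq:pair0}. So the value there is at most $\max\psi$ times $\exp(-\sigma(t)^2|\av|^2/(2P_1)+O(\ell^2))$. Using $2P_1\le3P_2$ and \eqref{eq:typ}, we obtain
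\begin{equation}\label{eq:pair}
\E W^\theta(\y)W^{\theta'}(\y')\le n^C\chi(t)\,\Gamma_\eta(t)^n,\qquad\Gamma_\eta=\frac{e^G}{\sqrt{1-\rho^2+\eta^2}}\le\Gamma .
\end{equation}
Here $\chi=1$ for $|t|\le t_0$, and $\chi=\eta^{-6}=e^{o(n)}$ otherwise.

Divide $[0,1]$ at the points $1-(1-1/n)^j$, stopping at the first one within $\eta^3$ of $1$. There are $O(n^2)$ intervals. On an interval with left endpoint $\tau$ we have $\Gamma_\eta(t)^n\le C\Gamma_\eta(\tau)^n$. This holds because $G$ is Lipschitz, $1-\rho$ is concave and vanishes at $1$, and $1-\rho^2=O(\eta^3)$ on the last interval. By Lemma \ref{le:orth}, such an interval contributes at most $n^C(B\Gamma)(\tau)^n$ to $\E\iint dZ^\theta dZ^{\theta'}$ if $\tau\le t_0/2$, and at most $e^{o(n)}(B\Gamma)(\tau)^n$ in general. Now apply Lemma \ref{le:num}(ii). For $t<0$, use intervals of length $1/n$, the lower tail bound of Lemma \ref{le:orth}, and Lemma \ref{le:num}(iii). This proves both claims.

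(iii) The left side equals
$$\iint\x(\y)^\top\x(\y')\;\E\big[(W^\delta-W^{-\delta})(\y)\,(W^\delta-W^{-\delta})(\y')\big]\,d\nu\,d\nu .$$
For $|t|\le t_0$, the derivative of $\log\psi$ in $\theta$ is $O(\sqrt n)$. So the inner expectation is $O(\delta\sqrt n)\,\E W^\delta(\y)W^\delta(\y')$. By (ii), these pairs contribute at most $n^C\delta$, and the other pairs at most $e^{-cn}$.

(iv) Outside the ball of radius $n\eta$ we have $\varphi_\eta\le\eta^{-n}e^{-n^2/2}\le e^{-n^2/3}$. Thus failure of the first regularity condition has negligible expected mass. For the second condition consider
$$k(\z)=\tfrac12\big(|\z|^2-(\y^\top\z)^2\big)+\tfrac12(\y^\top\z)^2(\y^\top\z-1)^2 .$$
Then $J_\y k=0$ and $\nabla^2k(\y)=I$. In the Euclidean structure for which $h$ is standard Gaussian, $\|k\|\le C\sqrt n$. Write $h=h^\perp+\zeta k/\|k\|$. Under the weighted law, $\zeta$ is Gaussian with variance one and is independent of $h^\perp$, which determines $J_\y g$. Changing $\zeta$ translates the spectrum of $\nabla^2g(\y)$ at speed $1/\|k\|$. Given $h^\perp$, an eigenvalue therefore lies in $(-s^3,s^3)$ with probability at most $Cn^{3/2}s^3$. Now use (i).
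\end{proof}

The next proposition passes from moments to high probability. It also shows that the mass does not concentrate near any hyperplane, including one that depends on $\A$.

\begin{Proposition}\label{pr:span}
With high probability, $Z^\delta(\Omega)\ge\frac12\exp(-n^{0.26})$ and
$$Z^\delta\{\y:|\bv^\top\x(\y)|\le s\}\le\tfrac12Z^\delta(\Omega)\quad\text{for every unit vector }\bv .$$
\end{Proposition}

\begin{proof}
We drop the superscript $\delta$. Write $h=h'+h''$ with independent centered Gaussian summands, where $h''$ has half the covariance of $h_{m-1}+h_m$. Split $X_\y=X'_\y+X''_\y$ and $T_\y=T'_\y+T''_\y$ accordingly. Let $K_\y$ be the covariance of $J_\y h''$ plus $\eta^2I$, so that $cI\le K_\y\le CI$. Then
\begin{equation}\label{eq:Wbar}
\overline W(\y):=\E[W(\y)\mid h']=\frac{\kappa\,\exp\big(X'_\y-\frac12\operatorname{Var}X'_\y-\frac12\w_\y^\top K_\y^{-1}\w_\y\big)}{\det(2\pi K_\y)^{1/2}},
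\end{equation}
where $\w_\y=J_\y(g-h''+T''_\y)-(\delta,\0)$. Put $\overline Z=\int\overline W\,d\nu$.

Call $h'$ bounded if its homogeneous parts and their derivatives have norm at most $C\sqrt n$ on the ball of radius two. This fails with probability at most $Ce^{-n}$. For bounded $h'$ we have $|\w_\y|\le C\sqrt n$, and $\log\overline W$ is $Cn$-Lipschitz on $\Sigma$.

\smallskip
{\it Step 1: w.h.p.\ $\overline Z\ge\exp(-n^{0.26})$.}
Let $\langle\cdot\rangle$ denote averaging over independent points with law $\overline W\,d\nu/\overline Z$. The kernel $e^{cnt^2}$ is positive semidefinite, so its quadratic form is convex. Jensen's inequality and Proposition \ref{pr:mom} then give $\E\overline Z^2\langle e^{cnt^2}\rangle\le n^C$. Also $\E\overline Z\ge n^{-C}$. By the Paley--Zygmund and Markov inequalities, there is a set $\mathcal G$ of probability at least $n^{-C}$ on which $h'$ is bounded,
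$$\overline Z\ge n^{-C}\qquad\text{and}\qquad\langle t^2\rangle\le C(\log n)/n .$$

Take $h'\in\mathcal G$ and perturb it by $k=k_2+\dots+k_m$. Let $\|k\|$ be the Frobenius norm of the coefficient tensors. By \eqref{eq:Wbar} and Euler's identity, $\log\overline W(\y)$ changes by at least
$$\sum_{j\ge2}\vv_j(\y)^\top\nabla k_j(\y)-C\|k\|^2,$$
with vectors $\vv_j(\y)$ of norm at most $C\sqrt n$. For $j\ge2$,
$$\big\|\langle\vv_j(\y)\otimes\y^{\otimes(j-1)}\rangle\big\|^2=\big\langle\vv_j(\y)^\top\vv_j(\y')\,t^{j-1}\big\rangle\le Cn\langle|t|\rangle\le C\sqrt{n\log n}.$$
Jensen's inequality now yields
$$\log\overline Z(h'+k)\ge-C\log n-C(n\log n)^{1/4}\|k\|-C\|k\|^2 .$$
By Lemma \ref{le:tools}(i), a random $h'$ is w.h.p.\ within distance $C\ell$ of $\mathcal G$. This proves Step 1.

\smallskip
{\it Step 2: approximate independence.}
Let $t_*=n^{-0.36}$. Call $\y_1,\dots,\y_L\in\Omega$ separated if all their mutual overlaps have modulus at most $t_*$. We claim that for bounded $h'$, separated points and $L\le10n$,
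\begin{equation}\label{eq:ind}
\E\Big[\prod_{i\le L}W(\y_i)\,\Big|\,h'\Big]\le\exp(CL^2nt_*^3)\prod_{i\le L}\overline W(\y_i).
\end{equation}
As in \eqref{eq:pair0}, the left side is an explicit factor times a Gaussian density in dimension $Ln$. By \eqref{eq:cov}, it differs from $\prod_i\overline W(\y_i)$ in three ways.
\begin{itemize}
\item There is a factor $\exp\sum_{i<j}\operatorname{Cov}(X''_{\y_i},X''_{\y_j})$, and each covariance is $O(nt_*^3)$.
\item The covariance matrix $\operatorname{diag}(K_{\y_i})$ is perturbed by a matrix of norm $O(Lt_*^3)=o(1)$.
\item Each $\w_{\y_i}$ is shifted by $\sum_{j\ne i}J_{\y_i}T''_{\y_j}$, a vector of norm $O(L\sqrt n\,t_*^3)$.
\end{itemize}
Since $\sum_i|\w_{\y_i}|^2\le CLn$, each change alters the logarithm by $O(L^2nt_*^3)$. This proves \eqref{eq:ind}.

Let $F=\iint_{|t|>t_*}dZ\,dZ$. By Proposition \ref{pr:mom}(ii), $\E F\le n^C\exp(-cn^{0.28})$. So w.h.p.\ both $F$ and $\E[F\mid h']$ are at most $\exp(-n^{0.27})$. As $nt_*^3\to0$, Step 1 and \eqref{eq:ind} with $L=2$ give $\E[Z(\Omega)^2\mid h']\le(1+o(1))\overline Z^2$ w.h.p. Chebyshev's inequality shows that w.h.p.\ $Z(\Omega)\ge\overline Z/2$. This is the first assertion.

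\smallskip
{\it Step 3: slabs have small conditional mass.}
For a unit vector $\bv$ let $S_\bv=\{\y\in\Sigma:|\bv^\top\x(\y)|\le2s\}$. Let $D(\y')$ be the spherical cap of radius $n^{-2}$ around $\y'\in\Sigma$. Use the coordinates
$$\y=\frac{(1-|\vv|^2)\y'+2\vv}{1+|\vv|^2},\qquad\vv\in V,\quad\vv\perp\y' .$$
The cap becomes a ball, on which the density of $\mu$ varies by a bounded factor. The function $(1+|\vv|^2)\,\bv^\top\x(\y)$ has the form $\alpha_0+\boldsymbol\alpha_1^\top\vv+\alpha_2|\vv|^2$ with $|\alpha_0|+|\boldsymbol\alpha_1|+|\alpha_2|\ge c$. Its maximum modulus on the ball is therefore at least $cn^{-4}$. Lemma \ref{le:tools}(iii) gives
$$\mu(S_\bv\cap D(\y'))\le n^Cs^{1/2}\mu(D(\y')).$$

If $\y\in\Omega$ and $h'$ is bounded, then $D(\y)\subset\Omega_+$, and $\overline W(\y)$ is at most twice the average of $\overline W$ over $D(\y)$. By Fubini's theorem,
$$\int_{S_\bv}\overline W\,d\nu\le\frac{n^Cs^{1/2}}{\mu(\Omega)}\int_{\Omega_+}\overline W\,d\mu .$$
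The right side does not depend on $\bv$. By Proposition \ref{pr:mom}(i), Lemma \ref{le:orth} and Markov's inequality, it is w.h.p.\ at most $n^Cs^{1/2}$.

\smallskip
{\it Step 4: all slabs at once.}
Let $L=10n$, and let $Y_\bv$ be the $Z^{\otimes L}$-mass of the separated $L$-tuples in $S_\bv$. By \eqref{eq:ind} and Step 3, w.h.p.\ $h'$ is such that
$$\E[Y_\bv\mid h']\le\big(\exp(Cn^{0.92})\,n^Cs^{1/2}\big)^L\le s^{4n}\quad\text{for all }\bv .$$
The unit sphere of $\R^n$ has an $s$-net with at most $(3/s)^n$ points. By a union bound, w.h.p.\ $Y_\bv\le s^{2n}$ for every $\bv$ in the net.

Suppose that the second assertion fails for some unit vector. Then $Z(S_\bv)\ge Z(\Omega)/2\ge\frac14\exp(-n^{0.26})$ for some $\bv$ in the net. Removing the tuples that are not separated, we get
$$Y_\bv\ge Z(S_\bv)^L-L^2F\,Z(S_\bv)^{L-2}\ge\tfrac12Z(S_\bv)^L>s^{2n},$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
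With high probability, the derivative bound in Proposition \ref{pr:det} and the conclusions of Proposition \ref{pr:span} hold. By Proposition \ref{pr:mom} and Markov's inequality, we may also assume that for $\theta=\pm\delta$,
$$Z^\theta(\Omega)\le n,\qquad\iint_{t\ge\tau_0}dZ^\theta dZ^\theta\le n\beta^{-n},\qquad\Big|\int\x\,d(Z^\delta-Z^{-\delta})\Big|\le s^4,$$
and that the points which are not $\theta$-regular have $Z^\theta$-mass at most $s^2$. None of these events involves $\q$.

Let $\q\ne\0$, $\bv=-\q/|\q|$ and $\phi(\y)=\bv^\top\x(\y)$. Put
$$I_+=\int\max(\phi,0)\,dZ^\delta,\qquad I_-=\int\max(-\phi,0)\,dZ^{-\delta}.$$
By Proposition \ref{pr:span},
$$s^{3/2}\le\tfrac12sZ^\delta(\Omega)\le\int|\phi|\,dZ^\delta=2I_+-\int\phi\,dZ^\delta\le2I_++I_-+s^4 .$$
Thus $I_\varepsilon\ge s^{3/2}/4$ for some sign $\varepsilon$. Let $U$ be the set of $\varepsilon\delta$-regular points of $\Omega$ at which $\varepsilon\phi\ge s^3$. Since $|\phi|\le1$,
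$$Z^{\varepsilon\delta}(U)\ge s^{3/2}/4-ns^3-s^2\ge s^2 .$$

Fix $\varrho>0$ with $1-2\varrho^2\ge\tau_0$. Choose a maximal set of points of $U$ at mutual distances greater than $\varrho$, and let $M$ be its size. Then $U$ splits into $M$ parts of diameter at most $2\varrho$, and $t\ge\tau_0$ within each part. The Cauchy--Schwarz inequality gives $s^4\le Mn\beta^{-n}$. Hence $M\ge\beta_m^n$ for large $n$.

Apply Proposition \ref{pr:det} at each chosen point. This gives $M$ distinct points $\z$, and so $M$ distinct positive rays $\R_+\x(\z)$. On each of them $\A\x^{m-1}$ is a positive multiple of $-\q$. By homogeneity, each ray contains a solution of $\A\x^{m-1}=-\q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii) and (iii)]
Now $m\ge2$ is arbitrary and nothing is conditioned on. Apply the area formula to the map $\nabla f/|\nabla f|$ on the unit sphere. The average of $N_+(\q,\A)$ equals
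$$\overline N=\int_{\x>\0}\mathcal J(\x)\,d\x,\qquad\mathcal J(\x)=\frac{|\det\nabla^2f(\x)|}{d\,|\nabla f(\x)|^n},$$
where $d\x$ is the uniform probability measure on the sphere.

Fix $\x$ and write $\w=\nabla f(\x)=mf(\x)\x+\vv$ with $\vv\perp\x$. Let $H$ be the block of $\nabla^2f(\x)$ on $\x^\perp$. Then $f(\x)\sim N(0,1)$, $\vv\sim N(\0,mI)$ and $H$ are independent. The matrix $H/\sqrt{md}$ is a Gaussian orthogonal ensemble with off-diagonal variance one. By Euler's identity,
$$\det\nabla^2f(\x)=md\,f(\x)\det H-d^2\,\vv^\top\operatorname{adj}(H)\,\vv .$$
Let $D_k$ be the mean square determinant of that ensemble in size $k$. Its tridiagonal form \cite{Tr} gives $D_k=2D_{k-1}+(k^2-1)D_{k-2}$, so $D_k\le(k+2)!$. By rotation invariance,
\begin{equation}\label{eq:jac}
\E[\mathcal J(\x)^2\mid\w]^{1/2}\le n^C(md)^{n/2}\sqrt{n!}\;|\w|^{1-n}(1+|\w|).
\end{equation}
The density of $\w$ is at most $(2\pi m)^{-n/2}e^{-|\w|^2/(2m^2)}$. In polar coordinates, the expectation of the right side of \eqref{eq:jac} is therefore at most
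\begin{equation}\label{eq:polar}
n^Cd^{n/2}\int_0^\infty(1+\lambda)e^{-\lambda^2/(2m^2)}\,d\lambda .
\end{equation}
Thus $\E\overline N\le n^C(\sqrt d/2)^n$, which proves (ii).

For (iii), fix a small $\epsilon>0$ and let $\mathcal E$ be the event $|\nabla f(\uu)|\ge(1-\epsilon)\sqrt{mn}$. It holds w.h.p. We show that restricting to $\mathcal E$ gains a factor $e^{-cn}$ in the bound for $\E\overline N$.

The points with $\uu^\top\x<1/2$ form a fraction at most $e^{-cn}$ of the positive part of the sphere, because $\sqrt{2/\pi}>1/2$. The range $|\w|>\epsilon\sqrt n$ gains such a factor in \eqref{eq:polar}.

In the remaining case, condition on $\w$. Then $\nabla f(\uu)$ is Gaussian with mean of norm at most $C\epsilon\sqrt n$. Its covariance has norm at most $C$, and by \eqref{eq:cov} its trace is at most $mn(1-4^{-d})+C$. For small $\epsilon$, Lemma \ref{le:tools}(i) gives $\PP(\mathcal E\mid\w)\le e^{-cn}$. The Cauchy--Schwarz inequality and \eqref{eq:jac} then gain the factor here too.

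Hence $\E[\overline N\,1_{\mathcal E}]\le e^{-cn}(\sqrt d/2)^n$. For $d\le4$, Markov's inequality proves (iii).
\end{proof}

\begin{Corollary}
Let $m\ge6$ be fixed and let $\A\in S_{m,n}$ be a random symmetric tensor. The probability that $\A$ is a Q-tensor tends to one as $n\to\infty$. The probability that $\A$ is an R-tensor or is semi-positive is at most $2^{-n}$.
\end{Corollary}

\begin{proof}
For $\q=\0$ the vector $\0$ is a solution, and Theorem \ref{th:main}(i) covers all other $\q$.

A semi-positive tensor has nonnegative diagonal entries. A minimizer $\x$ of $\A\x^m$ on the standard simplex solves TCP$(t\e,\A)$ with $t=-\A\x^m$. So the minimum is positive for a symmetric R-tensor, and its diagonal entries are positive. The $n$ diagonal entries of $\A$ are independent centered Gaussian variables, which gives the bound $2^{-n}$.
\end{proof}

\begin{Question}
Let $\A\in S_{m,n}$ be a random symmetric tensor.
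\begin{itemize}
\item For $m=3,4,5$, is $\A$ a Q-tensor with high probability? By Theorem \ref{th:main}(iii), the solutions would have to lie on the boundary of the orthant for nearly all $\q$.
\item For $m\ge6$, does $\big(\min_{\q\ne\0}N_+(\q,\A)\big)^{1/n}$ converge in probability? Theorem \ref{th:main} places any limit between $\beta_m$ and $\sqrt{m-1}/2$.
\end{itemize}
\end{Question}

\end{document}
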